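# Resistive Network Optimal Power Flow: Hardness and Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Loss minimization in a resistive network with load over-satisfaction has an exact convex relaxation and a unique optimal voltage. We show that it is nevertheless as hard as general bounded linear programming, under a nearly linear time reduction. This holds even for estimating one optimal voltage to 0.01 per unit, in networks with a 20% power reserve whose only departure from a common voltage band is one fixed-voltage substation or one line limit. That departure is the source of the hardness: with a common voltage ceiling, floors of at least half the ceiling, no line limit and a constant reserve, we compute the optimum to high accuracy in nearly linear time. We also prove unconditionally that estimating a nodal price to constant accuracy can require $\Omega(N)$ rounds of $O(\log N)$-bit messages on radial networks with $N$ buses and diameter five. This bound is tight.**

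## I. Introduction

The optimal power flow (OPF) problem is NP-hard for alternating-current networks [5], [6]. Resistive networks are better behaved. When loads may be over-satisfied, the duality gap vanishes [2], [3]. Tan, Cai and Lou [1] gave an exact second-order cone programming (SOCP) relaxation for this case and proved that the loss-minimizing voltage is unique on radial networks. They also designed local algorithms that exchange voltages and prices between neighboring buses. Gan and Low [4] showed that an exact SOCP relaxation has at most one solution on any topology.

The experiments in [1] suggest that the problem is much easier than a general convex program. The SOCP solution time grows slowly with the network size, and the convergence time of the local algorithms grows about linearly. There are theoretical grounds for the same hope. Linear systems in the conductance matrix can be solved in nearly linear time [7], and its quadratic form can be minimized under sign constraints equally fast [8]. It has recently been suggested that Laplacian techniques may extend to the linearized OPF [9]. To our knowledge, no published result rules out such a speedup for the problem in [1]. In particular, the NP-hardness results do not apply to it.

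In this paper, we show that any improvement in the exponent of the running time carries over to linear programming (LP). The closest results are those of Itai [10] and of Ding, Kyng and Zhang [11], who reduce LP to two-commodity flow. We borrow their decomposition into three-term equations. We also use an idea from hardness proofs for packing programs [12], [13], namely that an objective can force one-sided constraints to be tight. Classical electrical realizations of LP use diodes and ideal transformers [14]. Here we have only resistors and constant-power loads, and the objective must be the physical loss.

Our contributions are the following.

1) We embed any bounded system of linear inequalities in a resistive OPF of nearly the same size (Theorem 1). One substation or one line limit suffices, and all buses but one have bounded degree. For dense systems, the network can also be made planar apart from that bus.
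2) We show that the embedding cannot be extended to networks with a common voltage ceiling, no line limit and a constant reserve, unless LP itself is nearly linear. When the floors are at least half the ceiling, these networks admit a nearly linear time algorithm (Theorem 2).
3) We prove that every local algorithm for nodal prices needs $\Omega(N\log N/B)$ rounds of $B$-bit messages on some radial networks of diameter five (Theorem 3). By comparison, Laplacian systems on networks of constant diameter take $N^{1/2+o(1)}$ rounds of $O(\log N)$-bit messages [16].

## II. System Model and Problem Formulation

Consider a connected network with $N$ buses and a set $\mathcal E$ of $m$ lines with conductances $G_{ij}>0$. Let $\mathbf G$ be its conductance (Laplacian) matrix, and let $g_i$ be the total conductance at bus $i$. The power injected at bus $i$ and the total loss are

$$P_i(\mathbf V)=V_i(\mathbf G\mathbf V)_i,\qquad f(\mathbf V)=\sum_iP_i(\mathbf V)=\sum_{(i,j)\in\mathcal E}G_{ij}(V_i-V_j)^2 .$$

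The problem studied in [1] is

$$\begin{array}{ll}\text{minimize}&f(\mathbf V)\\ \text{subject to}&P_i(\mathbf V)\le\bar p_i,\quad \underline V_i\le V_i\le\overline V_i\quad\forall i,\\ &G_{ij}(V_i-V_j)^2\le c_{ij}\quad\forall(i,j)\in\mathcal E,\end{array}\tag{1}$$

where $\underline V_i>0$, and $c_{ij}=\infty$ means that the line has no limit. Bus $i$ is a generation bus if $\bar p_i>0$, a demand bus with demand $|\bar p_i|$ if $\bar p_i<0$, and a junction if $\bar p_i=0$. We assume that there is a demand bus. As in [1], injections have no lower bound. The price $\lambda_i^*$ is the optimal multiplier of the power constraint at bus $i$.

*Definition 1:* A network has *reserve* $\gamma\in(0,1]$ if some $\mathbf V^\circ$ within the voltage and line limits satisfies $P_i(\mathbf V^\circ)\le\bar p_i-\gamma|\bar p_i|$ for all $i$.

*Definition 2:* A network is of *type S* if it has no line limit, bus $0$ (the substation) is fixed at $V_0=1$, and all other buses have the band $[0.95,1.05]$. It is of *type L* if all buses have this band and exactly one line has a limit.

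All data are rational. The notation $\tilde O(\cdot)$ hides powers of logarithms of the instance size, of the numerators and denominators of the data, and of the inverse accuracy and reserve. Time is counted in arithmetic operations.

In our constructions, all voltages lie in $[0.95,1.05]$ and every generation bus has $\bar p_i=g_i$. Since $P_i\le0.105g_i$, these capacities never bind.

We first recall a known fact (cf. [3], [4]).

*Lemma 1:* The functions $P_i$ and the line losses are convex in $\mathbf w=(V_i^2)_i$. If (1) is feasible, it has a unique optimal solution $\mathbf V^*$.

*Proof:* Convexity follows from the concavity of $\sqrt{w_iw_j}$, and existence from compactness. If $\mathbf w$ and $\mathbf w'$ are optimal, so is their midpoint. This forces $(w_i,w_j)$ and $(w_i',w_j')$ to be proportional on every line, so $\mathbf w'=c\mathbf w$ by connectivity. The loss is positive and homogeneous of degree one in $\mathbf w$, and hence $c=1$. ■

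## III. Reduction from Linear Programming

We start from the system

$$\mathbf C\mathbf z\le\mathbf h,\qquad\mathbf z\in[0,1]^d,\tag{2}$$

where $\mathbf C\in\mathbb Z^{k\times d}$ has $S$ nonzero entries and no zero row or column, $\mathbf h\in\mathbb Z^k$, and all entries have magnitude at most $U$. An *$\epsilon$-solution* is a point $\mathbf z\in[0,1]^d$ with $\mathbf C\mathbf z\le\mathbf h+\epsilon\mathbf 1$, where $1/\epsilon$ is a positive integer. Approximate optimization of a bounded LP reduces to (2) by scaling and bisection on the objective value.

We use the following normal form, which is proved in the Appendix.

*Lemma 2:* In time $\tilde O(S)$, one can construct a $0/1$ matrix $\mathbf A$ with $n=\tilde O(S)$ columns, a vector $\mathbf b$ with entries in $[0,6]$, and a positive integer $K$ with the following properties. Every row and column of $\mathbf A$ has between one and three ones. The number $K$ and the denominators in $\mathbf b$ are polynomially bounded in $SU$. Moreover:

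1) Every solution $\mathbf z$ of (2) is the initial part of some $\mathbf y\in[0,2]^n$ with $\mathbf A\mathbf y=\mathbf b$.
2) If $\mathbf y\ge\mathbf 0$ and $\|\mathbf A\mathbf y-\mathbf b\|_1\le\rho$, then $z_j=\min\{y_j,1\}$, $j\le d$, satisfies $\mathbf C\mathbf z\le\mathbf h+K\rho\mathbf 1$.

With $\tilde O(kd)$ in place of $\tilde O(S)$, the row-column incidence graph of $\mathbf A$ can be made planar.

### A. The Network

*Example 1:* Join a demand bus to three generators by unit lines. At its voltage floor, the bus receives the power $0.95(V_1+V_2+V_3-2.85)$, and it receives less at any higher voltage in the band. Its demand can therefore be met exactly when $V_1+V_2+V_3$ is at least a threshold. If the generators operate above the substation voltage, their lines to the substation penalize any excess. Loss minimization then pushes the inequality toward equality.

We apply this to all rows of $\mathbf A$ at once. Let $a_i$ and $e_j$ be the row and column sums of $\mathbf A$, and let $0<\eta\le10^{-4}$. The type S network $\mathcal H(\mathbf A,\mathbf b,\eta)$ has the following buses besides the substation.

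- For each column $j$, a generator $j$ is joined to the substation with conductance $e_j+9/35$.
- For each row $i$, a *row bus* with demand $0.95(0.075a_i+\eta b_i)$ is joined by unit lines to the generators $j$ with $A_{ij}=1$.
- For each column $j$, a *pendant bus* with demand $0.95\cdot0.075$ is joined to generator $j$ by a unit line.

Write the voltages of these buses as $1.025+x_j$, $0.95+\zeta_i$ and $0.95+\zeta_j'$, respectively, and put $\mathbf r=\mathbf A\mathbf x-\eta\mathbf b$.

*Lemma 3:* There is a constant $f_0$, depending on the network, such that the following hold.

1) Every feasible $\mathbf V$ has $\mathbf x\ge\mathbf 0$, $\mathbf r\ge\mathbf 0$ and $f(\mathbf V)\ge f_0+0.035\|\mathbf r\|_1$.
2) If $\mathbf y\in[0,2]^n$ and $\mathbf A\mathbf y=\mathbf b$, then some feasible $\mathbf V$ has $\mathbf x=\eta\mathbf y$ and $f(\mathbf V)\le f_0+36n\eta^2$.

*Proof:* Row bus $i$ receives the power $(0.95+\zeta_i)(0.075a_i+\eta b_i+r_i-a_i\zeta_i)$, and similarly for the pendant buses. The demand constraints are therefore equivalent to

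$$r_i\ge\zeta_i\Big(a_i-\frac{0.075a_i+\eta b_i}{0.95+\zeta_i}\Big),\qquad x_j\ge\zeta_j'\Big(1-\frac{0.075}{0.95+\zeta_j'}\Big).\tag{3}$$

Since $\zeta_i,\zeta_j'\ge0$, $\eta b_i\le6\cdot10^{-4}$ and $1-0.075/0.95=35/38$, they imply

$$0\le a_i\zeta_i\le1.1\,r_i,\qquad0\le\zeta_j'\le\tfrac{38}{35}x_j.\tag{4}$$

Let $\mathbf V^b$ be the voltage vector at which all $x_j$, $\zeta_i$ and $\zeta'_j$ vanish. At $\mathbf V^b$, the injected current is $-0.075a_i$ at row bus $i$ and $-0.075$ at each pendant bus. At generator $j$ it is

$$0.025\big(e_j+\tfrac9{35}\big)+0.075(e_j+1)=0.1e_j+0.075\cdot\tfrac{38}{35}.$$

Expand the quadratic form $f$ around $\mathbf V^b$ and use $\sum_je_jx_j=\mathbf 1^T\mathbf r+\eta\mathbf 1^T\mathbf b$. With $f_0=f(\mathbf V^b)+0.2\eta\mathbf 1^T\mathbf b$, this gives the identity

$$f(\mathbf V)=f_0+\sum_i(0.2r_i-0.15a_i\zeta_i)+0.15\sum_j\big(\tfrac{38}{35}x_j-\zeta_j'\big)+f(\mathbf V-\mathbf V^b).\tag{5}$$

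The first claim follows from (4), (5) and $f\ge0$.

For the second claim, take $\mathbf x=\eta\mathbf y$, $\zeta_i=0$ and $\zeta_j'=\frac{38}{35}x_j-x_j^2\ge0$. The row constraints in (3) hold with equality. The right side of a pendant constraint is at most $\frac{35}{38}\zeta_j'+0.1(\zeta_j')^2\le x_j$, so this point is feasible.

In (5), the first sum now vanishes and the next term is at most $0.6n\eta^2$. All entries of $\mathbf V-\mathbf V^b$ lie in $[0,2.2\eta]$, and the total conductance is at most $7.26n$. Thus the last term is at most $35.2n\eta^2$. ■

A violation of $\mathbf A\mathbf y=\mathbf b$ costs loss of order $\eta$, whereas all other effects have order $\eta^2$. This separation gives our main result.

### B. Main Result

*Theorem 1:* Given (2), $\epsilon$, and a choice of type S or type L, one can construct in time $\tilde O(S)$ two networks of that type with $\tilde O(S)$ lines. Their data have numerators and denominators polynomially bounded in $SU/\epsilon$. Both have reserve $1/5$, all buses except bus $0$ have degree at most six, and every demand is met with equality at the optimum.

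1) In the first network, all conductances lie in $[1,4]$. If (2) is feasible, then any vector within $\delta$ of $\mathbf V^*$ in the maximum norm yields an $\epsilon$-solution in linear time, where $1/\delta$ is polynomially bounded in $SU/\epsilon$.
2) In the second network, all but three conductances lie in $[1,4]$. A designated generator $\beta$ has $V_\beta^*\ge1.024$ if (2) is feasible, and $V_\beta^*\le1.001$ if (2) has no $\epsilon$-solution.

With $\tilde O(kd)$ in place of $\tilde O(S)$, both networks can be made planar after deleting bus $0$.

*Proof:* We begin with type S.

*The first network.* Apply Lemma 2, put $\rho=\epsilon/K$ and $\eta=10^{-4}\rho/n$, and take $\mathcal H(\mathbf A,\mathbf b,\eta)$. If (2) is feasible, Lemma 3 gives $0.035\|\mathbf r^*\|_1\le36n\eta^2$. Hence $\mathbf y^*=\mathbf x^*/\eta\ge\mathbf 0$ satisfies $\|\mathbf A\mathbf y^*-\mathbf b\|_1\le0.11\rho$.

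Let $\delta=\eta^2$. If $\|\mathbf V-\mathbf V^*\|_\infty\le\delta$, then $y_j=\max\{0,(V_j-1.025)/\eta\}$ is within $\eta$ of $y_j^*$. The residual of $\mathbf y$ is at most $0.11\rho+3n\eta\le\rho$, and Lemma 2 gives an $\epsilon$-solution.

*The second network.* Apply Lemma 2 instead to

$$\mathbf C\mathbf z-U\tau\mathbf 1\le\mathbf h,\qquad(\mathbf z,\tau)\in[0,1]^{d+1}.\tag{6}$$

This system always has the solution $(\mathbf 0,1)$. Let $t=d+1$ be the column that represents $\tau$, and set

$$\sigma=\frac{\epsilon}{4K},\qquad\eta=\frac{10^{-7}\sigma\epsilon}{nU},\qquad\kappa=\frac{\eta\epsilon}{2U}.$$

In $\mathcal H(\mathbf A,\mathbf b,\eta)$, increase the conductance between generator $t$ and the substation by $\sigma$. Add a demand bus $\alpha$ with demand $0.95\cdot0.075(1+\kappa)\eta^2$, a generator $\beta$, and three lines with

$$G_{t\alpha}=\eta^2,\qquad G_{\alpha\beta}=\kappa\eta^2,\qquad G_{\beta0}=\eta^2.$$

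As in (3), the demand constraint at $\alpha$ implies

$$x_t+\kappa(V_\beta-1.025)\ge0,\tag{7}$$

and it is equivalent to (7) when $V_\alpha=0.95$.

The three new lines dissipate at most $0.03\eta^2$, and the increase by $\sigma$ adds $\sigma(0.025+x_t)^2$ to the loss. Given a solution $(\mathbf z,\tau)$ of (6), extend the point in part 2 of Lemma 3 by $V_\alpha=0.95$ and $V_\beta=1.025$. The result is feasible. Comparing it with the optimum, and using part 1 of Lemma 3, we obtain

$$0.035\|\mathbf r^*\|_1+0.05\sigma x_t^*\le0.05\sigma\eta\tau+37n\eta^2.\tag{8}$$

Suppose that (2) is feasible. Taking $\tau=0$ in (8) gives $x_t^*\le740n\eta^2/\sigma\le0.001\kappa$. Then (7) gives $V_\beta^*\ge1.024$.

Suppose that (2) has no $\epsilon$-solution. Taking $\tau=1$ in (8) shows that $\mathbf y^*=\mathbf x^*/\eta$ has residual at most $2\sigma$. By Lemma 2, some $\mathbf z\in[0,1]^d$ satisfies $\mathbf C\mathbf z\le\mathbf h+(Uy_t^*+\epsilon/2)\mathbf 1$. Therefore $Uy_t^*>\epsilon/2$, that is, $x_t^*>\kappa$. Thus (7) holds for every $V_\beta$ in the band.

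If $V_\beta^*>1$, change $V_\beta$ to $1$ and then change $V_\alpha$ to $\max\{0.95,V_\alpha^*-\kappa\}$. Only the demand at $\alpha$ needs checking. If $V_\alpha$ reaches the floor, it is met by (7). Otherwise, the first change reduces the power received by at most $0.0525\kappa\eta^2$. The second increases it by at least $0.85\kappa\eta^2$, because the derivative of this power in $V_\alpha$ is at most $(1.05-1.9)\eta^2$. The new point is therefore feasible.

The loss on the two lines at $\alpha$ rises by at most $0.21\kappa\eta^2$, while the loss on the line $(\beta,0)$ falls by $\eta^2(V_\beta^*-1)^2$. Optimality forces $(V_\beta^*-1)^2\le0.21\kappa$, and so $V_\beta^*\le1.001$.

*Reserve and equality.* In either network, put all generators other than the substation at $1.05$ and all demand buses at $0.95$. Each demand bus then receives more than $1.2$ times its demand, which proves the reserve.

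At a feasible point, every demand bus has $\partial f/\partial V_i=2(\mathbf G\mathbf V)_i<0$. In particular, its voltage is below that of some neighbor, and hence below $1.05$. If its demand were over-satisfied, a small increase in $V_i$ would reduce the loss without increasing any other injection. Thus all demands are met with equality at the optimum.

*Type L.* In either network, give bus $0$ the band $[0.95,1.05]$. Attach a path $0,\alpha',\beta'$ of unit lines, where $\alpha'$ has demand $0.99\cdot0.07$ and $\beta'$ is a generator. Impose the single limit $c_{0\alpha'}=10^{-4}$.

Feasibility implies $V_0-V_{\alpha'}\le0.01$, and hence $V_{\alpha'}(1.06-V_{\alpha'})\ge0.99\cdot0.07$. Thus $V_{\alpha'}\le0.99$ and $V_0\le1$. The two currents entering $\alpha'$ sum to at least $0.07$, and the one from bus $0$ is at most $0.01$. The path therefore dissipates at least $0.01^2+0.06^2$, with equality at

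$$(V_0,V_{\alpha'},V_{\beta'})=(1,\,0.99,\,1.05).\tag{9}$$

The inequalities (4) do not involve $V_0$. They show that the conductance-weighted mean voltage of the original neighbors of bus $0$ exceeds $1$, even when the weak line to $\beta$ is included. The loss on these lines is thus strictly decreasing in $V_0\le1$.

Consequently, the optimum satisfies (9), meets the new demand exactly, and agrees with the type S optimum elsewhere. For the reserve, use $(0.96,0.95,1.05)$ in place of (9). The size, degree and planarity claims follow from Lemma 2 and the construction. ■

*Corollary 1:* Let $c\ge1$. Suppose that a specified optimal voltage can be estimated within $0.01$ in time $\tilde O(m^c)$ on type S networks, or on type L networks, with reserve $1/5$. Then feasible systems (2) can be distinguished from those with no $\epsilon$-solution in time $\tilde O(S^c)$. If the algorithm handles only networks that are planar apart from bus $0$, the same task takes time $\tilde O((kd)^c)$.

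*Proof:* Compare the estimate of $V_\beta^*$ with $1.0125$. ■

*Remark 1:* Corollary 1 is a conditional lower bound. The fastest general LP methods that we know of take roughly matrix multiplication time [18]. A nearly linear OPF algorithm, even for these almost planar networks, would handle dense bounded LPs in time nearly linear in their size.

*Remark 2:* The hardness does not come from over-satisfaction, since the same $\mathbf V^*$ is optimal when demands are imposed as equalities. In the first type S network, it does not come from an ill-conditioned conductance matrix either. Conductances and degrees away from the substation are bounded, and every bus is within two lines of it, so the grounded matrix has condition number $O(1)$. The construction does use reverse flow, as the substation absorbs power.

## IV. Networks with a Common Voltage Ceiling

We now show that the exceptional bus or line in Theorem 1 is needed. Throughout this section, there is no line limit, all buses have the same ceiling, and all floors are at least half of it. After rescaling, $\overline V_i=1$ and $\underline V_i\ge1/2$.

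With fixed source voltages and fixed demands, the high-voltage power flow solution is known to minimize dissipation [15]. We need a version with adjustable, capacitated generators.

*Lemma 4:* If (1) is feasible, then $\mathbf V^*\ge\mathbf V$ for every feasible $\mathbf V$, and $P_i(\mathbf V^*)=\bar p_i$ whenever $V_i^*<1$.

*Proof:* Each $P_i$ is nonincreasing in $V_j$ for $j\ne i$. The compact feasible set is therefore closed under componentwise maxima and has a greatest element $\hat{\mathbf V}$. If $\hat V_i<1$, then $P_i(\hat{\mathbf V})=\bar p_i$, since otherwise $\hat V_i$ could be raised.

It follows that $(\hat V_i^{-2}-1)(P_i(\mathbf V)-P_i(\hat{\mathbf V}))\le0$ for all $i$ and all feasible $\mathbf V$. Writing $s_i=V_i/\hat V_i\le1$ and collecting terms line by line, we obtain

$$f(\mathbf V)-f(\hat{\mathbf V})\ge\sum_i\frac{P_i(\mathbf V)-P_i(\hat{\mathbf V})}{\hat V_i^2}=\sum_{(i,j)\in\mathcal E}G_{ij}\Big[(s_i-s_j)^2+(1-s_is_j)\frac{(\hat V_i-\hat V_j)^2}{\hat V_i\hat V_j}\Big]\ge0.$$

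Hence $\hat{\mathbf V}=\mathbf V^*$. ■

Let $\mathbf D=4\,\mathrm{diag}(|\bar p_i|)$ and $\mathbf M=\mathbf G+\mathbf D$, which is positive definite. Let $\phi_i(y)=4|\bar p_i|y+\bar p_i/y$. On $[1/2,\infty)$, this function is nondecreasing and $8|\bar p_i|$-Lipschitz. Define

$$\mathbf F(\mathbf Y)=\arg\min_{\mathbf V\le\mathbf 1}\ \tfrac12\mathbf V^T\mathbf M\mathbf V-\sum_i\phi_i(Y_i)V_i.\tag{10}$$

*Algorithm 1:*

1) Set $\Theta=\max_{\bar p_i\ne0}g_i/(\gamma|\bar p_i|)$, $\xi=\epsilon\gamma/(20(1+\Theta))$ and $\mathbf V(0)=\mathbf 1$.
2) For $t=0,\dots,\lceil(5/\gamma)\ln(2(1+\Theta)/\epsilon)\rceil$, compute $\mathbf V(t+1)\le\mathbf 1$ such that
$$\mathbf F(\mathbf V(t))\le\mathbf V(t+1)\le\mathbf F(\mathbf V(t))+\xi\mathbf 1.$$
3) Return the last iterate.

*Theorem 2:* Suppose that the network has a common voltage ceiling, floors of at least half the ceiling, no line limit and a given reserve $\gamma$. Then Algorithm 1 returns a vector within $\epsilon$ of $\mathbf V^*$ in the maximum norm. It has a randomized implementation that takes time $\tilde O(m/\gamma)$ and succeeds with high probability.

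The proof is in the Appendix. Taking $\gamma=1/5$, networks with the band $[0.95,1.05]$ at every bus and no line limit are solvable in nearly linear time. By Theorem 1, fixing one voltage or limiting one line makes this class as hard as LP.

## V. Lower Bound for Local Algorithms

The local algorithms in [1] compute prices along with voltages. We consider any algorithm in which each bus initially knows the topology, its own limits and the data of its incident lines. In each round, it may send $B$ bits over each incident line. Local computation and shared randomness are unrestricted.

We use the standard simulation of such an algorithm by two parties, together with the following result.

*Lemma 5 ([17]):* Suppose that one party holds $(x_1,x_2)$ and the other holds $(y_1,y_2)$, both in $\{1,\dots,R\}\times\{1,\dots,R^2\}$. Deciding whether $x_1y_1+y_2\ge x_2$ with error probability at most $1/3$ requires $\Omega(\log R)$ bits of communication.

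More precisely, [17] bounds the discrepancy by $O(R^{-1/2}\log^{3/2}R)$, and the discrepancy method [20] gives Lemma 5.

*Theorem 3:* For infinitely many $N$, there is a family of $N$-bus radial networks with diameter five, no line limit, reserve $1/5$, $O(\log N)$-bit data and unique prices, with the following property. Any algorithm in which a designated demand bus learns its price within $1/3$, with probability at least $2/3$, needs $\Omega(N\log N/B)$ rounds on some member of the family.

*Proof:* Let $T$ be a large odd integer. Split the first $T-1$ primes into two sets of equal size, with products $\Pi_1$ and $\Pi_2$. Put

$$\Pi=\Pi_1\Pi_2,\qquad Z=T\Pi,\qquad R=\big\lfloor\min\{\Pi_1,\Pi_2\}^{1/2}\big\rfloor.$$

Both products are at least $((T-1)/2)!$, so $\log R=\Omega(T\log T)$.

*Encoding.* Let $0\le a<\Pi$ be an integer. By the Chinese remainder theorem, there are $c_q\in\{1,\dots,q\}$, one for each of our primes $q$, with $\sum_qc_q/q\equiv a/\Pi\pmod1$. Then $c_0=T+a/\Pi-\sum_qc_q/q$ is an integer in $[1,T]$.

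The $T$ conductances $c_0/T$ and $c_q/(qT)$ have $O(\log T)$ bits each and sum to $1+a/Z$. A *bundle* for $a$ consists of $T$ leaf generators, all fixed at one voltage and joined to a common bus with these conductances.

Given inputs as in Lemma 5, define

$$a_\pm=T\Pi_1y_1\pm y_2,\qquad b_1=\Pi_2x_1,\qquad b_4=4b_1+2x_2-1.$$

For large $T$, all four integers lie in $[0,\Pi)$.

*The network.* Take a path $1,2,3,4$ of unit lines.

- Buses $1$ and $4$ are fixed at voltage $1$ and have demand $0.05$. They carry bundles at voltage $1.05$ for $b_1$ and $b_4$, respectively.
- Bus $2$ is a junction. It carries a bundle for $a_+$ at voltage $1.05$ and a bundle for $a_-$ at voltage $0.95$.
- Bus $3$ is a generator. It is joined with conductance $10$ to a further generator fixed at $0.95$.

Buses $2$ and $3$ have the band $[0.95,1.05]$. This is a tree of diameter five with $N=4T+5$.

*The optimum.* Write $V_i=1+0.05u_i$ for $i=2,3$. The power constraints at buses $1$, $4$ and $2$ are

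$$u_2\ge-\frac{b_1}Z,\qquad u_3\ge-\frac{b_4}Z,\qquad u_2\le H(u_3):=\frac{u_3+(a_+-a_-)/Z}{4+(a_++a_-)/Z}.$$

For fixed $u_3$, the loss is minimized at $u_2=H(u_3)$, which is also the largest permitted value. Thus $u_3\in[-1,1]$ is feasible exactly when $u_3\ge\max\{\theta_1,\theta_4\}$, where

$$Z\theta_1=-4b_1-\frac{(a_++a_-)b_1}{Z}-(a_+-a_-),\qquad Z\theta_4=-b_4.$$

Both thresholds are $O(1/T)$, and substitution gives

$$Z(\theta_4-\theta_1)=2(x_1y_1+y_2-x_2)+1\ne0.\tag{11}$$

After eliminating $u_2$, the derivative of the loss in $V_3$ is

$$0.1\big[(u_3-H(u_3))+u_3+10(u_3+1)\big].\tag{12}$$

This is increasing in $u_3$ and equals $1+O(1/T)$ at the thresholds. Hence $u_3^*=\max\{\theta_1,\theta_4\}$. The point $u_3=1$, $u_2=H(1)=1/4+O(1/T)$ shows that the reserve is at least $1/5$.

*The prices.* At the optimum, the active power constraints are the one at bus $2$ and exactly one of those at buses $1$ and $4$. As functions of $(V_2,V_3)$, the injections $P_1$ and $P_4$ have gradients $(-1,0)$ and $(0,-1)$. The gradient of $P_2$ has two nonzero entries. The active gradients are therefore independent, and the prices are unique.

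If $\theta_4<\theta_1$, the constraint at bus $4$ is slack and $\lambda_4^*=0$. If $\theta_4>\theta_1$, then $\lambda_1^*=0$, and stationarity in $V_2$ gives $\lambda_2^*=0$. Stationarity in $V_3$ then shows that $\lambda_4^*$ equals (12), which is $1+O(1/T)$. By (11), an estimate of $\lambda_4^*$ within $1/3$ decides whether $x_1y_1+y_2\ge x_2$.

*Simulation.* The party holding $(y_1,y_2)$ simulates bus $2$ and its bundles, and the other party simulates the rest. Only the lines $(1,2)$ and $(2,3)$ connect the two parts, so a round costs $O(B)$ bits. Lemma 5 requires $\Omega(N\log N)$ bits in total. ■

*Remark 3:* For $B=\Theta(\log N)$, the bound is $\Omega(N)$. This is tight, because all the data of a radial network with $O(\log N)$-bit entries can be broadcast in $O(N)$ rounds. For prices, therefore, no local algorithm has a better worst-case order than sending the entire network to every bus.

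*Remark 4:* Theorem 3 uses buses of large degree and two nearly tied constraints. It concerns prices and not voltages. If $b_4$ is chosen so that $\theta_1=\theta_4$, the stationarity equations allow every $\lambda_4^*$ between zero and (12). Thus uniqueness of the voltage does not make prices unique or stable, even on a radial network, and [1, Remark 3] needs a further nondegeneracy assumption. Generic uniqueness of OPF multipliers is studied in [19].

## VI. Conclusions

We studied how far algorithms for the resistive network OPF can be improved. With a constant reserve and the usual voltage band, the problem is solvable in nearly linear time when the ceiling is common and lines are unlimited. One fixed-voltage substation or one line limit makes it as hard as bounded linear programming, even at a voltage tolerance of $0.01$ per unit. For nodal prices on radial networks, a linear number of rounds of logarithmic-size messages is necessary and sufficient in the worst case.

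Two questions remain open here. One is whether the factor $1/\gamma$ in Theorem 2 can be made polylogarithmic. The other is whether Theorem 3 holds on radial networks of bounded degree and logarithmic diameter.

## VII. Appendix

### A. Proof of Lemma 2

Let $\ell=\lceil\log_2(2(d+1)U)\rceil$ and $Q=2^\ell$.

*Step 1: Three-term equations.* For each nonzero $C_{ij}$, introduce new variables satisfying

$$u_0=z_j,\qquad u_q=u_q',\qquad u_q+u_q'=u_{q-1}\qquad(1\le q\le\ell).$$

Then $u_q=2^{-q}z_j$, so $|C_{ij}|z_j/Q$ is a sum of some of the $u_q$.

For each row $i$, start a running sum with a variable equal to $1/2$. Add or subtract these terms one at a time, according to the signs of the $C_{ij}$, using a new variable for each partial sum. Require the last partial sum plus a slack variable to equal $1/2+h_i/Q$.

This gives $O(S\ell)$ equations. Each has at most three variables, coefficients $\pm1$ and a constant in $[0,1]$. By the choice of $Q$, a solution of (2) extends to a solution with all variables in $[0,1]$.

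*Step 2: Planarization (planar version only).* Lay out the equations in a $k\times d$ array of cells. Pass $z_j$ down column $j$ by copy equations, and pass the running sum along row $i$. Each cell meets $O(\ell)$ edges of the variable-equation incidence graph. A straight-line drawing in general position therefore has $O(kd\ell^2)$ crossings.

Replace each crossing by the additive form of the standard crossover [22]. It has four ports $u,v,u',v'$ in cyclic order, a central variable $w$, and the equations

$$u+v=w,\qquad u'+v=w,\qquad u+v'=w.$$

This gadget is planar and forces $u'=u$ and $v'=v$. Along each original edge, link the variable to the first entry port, and each exit port to the next entry port, by copy equations. Use the last exit port in the original equation. The graph is now planar. In the intended solution, central variables lie in $[0,2]$ and all others in $[0,1]$.

*Step 3: Removing signs and large degrees.* Let $u$ be a variable with range $[0,R_u]$, $R_u\in\{1,2\}$, that occurs $q$ times. Replace it by a sequence $u^1,\bar u^1,\dots,u^q,\bar u^q$ of nonnegative variables, and require every two consecutive members to sum to $R_u$. In the $s$th occurrence, replace $+u$ by $u^s$, or $-u$ by $\bar u^s-R_u$.

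The result is a system $\mathbf A\mathbf y=\mathbf b$ of the required form. Numbering the occurrences in cyclic order around $u$ preserves planarity. Listing $z_1^1,\dots,z_d^1$ first gives property 1.

*Error bound.* Suppose that $\mathbf y\ge\mathbf 0$ has residual at most $\rho$, and assign to each $u$ the value $u^1$. Summing residuals along its sequence gives $|u^s-u|\le\rho$ and $|\bar u^s-(R_u-u)|\le\rho$. Every equation present before Step 3 thus holds within $4\rho$.

Each copy or crossover changes a transmitted value by at most $8\rho$. The equations of Step 1 therefore hold within some $\rho'=O(n\rho)$. By induction on $q$, we have $|u_q-2^{-q}z_j|\le2\rho'$.

A running sum has at most $d\ell$ terms and its slack is nonnegative, so $(\mathbf C\mathbf z)_i\le h_i+O(Qd\ell\rho')$. Finally, $z_j\le1+\rho$, so clipping at $1$ changes each row by at most $dU\rho$. Property 2 holds with $K=O(Qd\ell n)$. ■

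### B. Proof of Theorem 2

We bound the iterates by a family of supersolutions, as in the classical theory of monotone concave operators [21].

*Comparison.* Suppose that $\mathbf X\le\mathbf 1$ and $\mathbf M\mathbf X\le\mathbf q$, and that for each $i$ either $Z_i\ge1$ or $(\mathbf M\mathbf Z)_i\ge q_i$. We claim that $\mathbf X\le\mathbf Z$.

Let $\mathbf e$ be the positive part of $\mathbf X-\mathbf Z$. If $e_i>0$, then $Z_i<1$ and so $(\mathbf M(\mathbf X-\mathbf Z))_i\le0$. Since the off-diagonal entries of $\mathbf M$ are nonpositive, $\mathbf e^T\mathbf M\mathbf e\le\mathbf e^T\mathbf M(\mathbf X-\mathbf Z)\le0$. Hence $\mathbf e=\mathbf 0$.

By the optimality conditions of (10), $\mathbf F(\mathbf Y)$ can serve as either $\mathbf X$ or $\mathbf Z$ when $\mathbf q=\boldsymbol\phi(\mathbf Y)$. If $\mathbf Y\ge\mathbf V^*$, then $\mathbf M\mathbf V^*\le\boldsymbol\phi(\mathbf V^*)\le\boldsymbol\phi(\mathbf Y)$, so $\mathbf F(\mathbf Y)\ge\mathbf V^*$. All iterates therefore lie between $\mathbf V^*$ and $\mathbf 1$.

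*Contraction.* Let $\mathbf V^\circ$ be as in Definition 1. By Lemma 4, $\Delta_i=(V_i^*)^2-(V_i^\circ)^2$ lies in $[0,1]$. For $\theta\ge0$, define

$$Z_i(\theta)=\sqrt{(V_i^*)^2+\theta\Delta_i},\qquad\theta'=\frac{\theta}{1+\gamma/4},$$

and let $\mathcal J=\{i:V_i^*<1,\ \bar p_i\ne0\}$. For $\mathbf V^*\le\mathbf Y\le\mathbf 1$, we claim that

$$Y_i\le Z_i(\theta)\ \ \forall i\in\mathcal J\quad\Longrightarrow\quad\mathbf F(\mathbf Y)\le\mathbf Z(\theta').\tag{13}$$

If $V_i^*=1$, then $Z_i(\theta')\ge1$. Otherwise, $P_i(\mathbf V^*)=\bar p_i$. In squared coordinates, $\mathbf V^*$ is the convex combination of $\mathbf Z(\theta')$ and $\mathbf V^\circ$ with weights proportional to $1$ and $\theta'$. Lemma 1 therefore gives $P_i(\mathbf Z(\theta'))\ge\bar p_i+\theta'\gamma|\bar p_i|$. We also have

$$Z_i(\theta)-Z_i(\theta')\le\frac{\theta-\theta'}{2Z_i(\theta')}=\frac{\gamma\theta'}{8Z_i(\theta')}.$$

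Using the Lipschitz bound on $\phi_i$, we get

$$(\mathbf M\mathbf Z(\theta'))_i\ge\phi_i(Z_i(\theta'))+\frac{\theta'\gamma|\bar p_i|}{Z_i(\theta')}\ge\phi_i(Z_i(\theta))\ge\phi_i(Y_i),$$

where the last step is trivial if $\bar p_i=0$. Comparison now proves (13).

*Number of iterations.* For $i\in\mathcal J$, the inequality $\mathbf V^\circ\le\mathbf V^*$ gives

$$\gamma|\bar p_i|\le P_i(\mathbf V^*)-P_i(\mathbf V^\circ)\le g_i\Delta_i,$$

so $\Theta\Delta_i\ge1$. Hence $\mathbf V(0)\le\mathbf Z(\Theta)$ on $\mathcal J$. The error $\xi$ raises a squared voltage by at most $2\xi$, which is at most $2\xi\Theta\Delta_i$ on $\mathcal J$. By (13) and induction, $\mathbf V(t)\le\mathbf Z(\theta_t)$ on $\mathcal J$, where $\theta_0=\Theta$ and $\theta_{t+1}=\theta_t'+2\xi\Theta$. Therefore

$$\theta_t\le\Theta e^{-\gamma t/5}+10\xi\Theta/\gamma.$$

Applying (13) once more, and using $V_i^*\ge1/2$, gives $0\le V_i(t+1)-V_i^*\le\theta_t+\xi$ at every bus. This is at most $\epsilon$ at the last iteration.

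*Cost of an iteration.* We use [8, Theorem 1.1]. For a graph Laplacian $\mathbf L$ with $m$ edges and $N$ vertices, and a vector $\mathbf d$ with $\mathbf 1^T\mathbf d\ge0$, it minimizes $\frac12\mathbf x^T\mathbf L\mathbf x+\mathbf d^T\mathbf x$ over $\mathbf x\ge\mathbf 0$ within a factor $1+\epsilon'$. It takes time $O(m\log^8N\log(1/\epsilon'))$ and succeeds with high probability.

With $\mathbf x=\mathbf 1-\mathbf V$, problem (10) minimizes $\frac12\mathbf x^T\mathbf M\mathbf x+\mathbf q^T\mathbf x$ over $\mathbf x\ge\mathbf 0$, where $\mathbf q=\boldsymbol\phi(\mathbf Y)-\mathbf D\mathbf 1$. Its solution satisfies $\mathbf x^*\le\mathbf 1$, since $\mathbf F(\mathbf Y)\ge\mathbf V^*$.

Add a ground vertex with variable $x_g$, join it to each bus $i$ with conductance $D_{ii}$, and give it the linear coefficient $1+\mathrm{tr}\,\mathbf D+\|\mathbf q\|_1$. The enlarged problem has the form required by [8]. The point $(\mathbf x^*,0)$ satisfies its optimality conditions, with partial derivative at least one in $x_g$. Any nonnegative $(\mathbf x,x_g)$ therefore has objective gap at least

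$$x_g+\tfrac12(\mathbf x-\mathbf x^*-x_g\mathbf 1)^T\mathbf M(\mathbf x-\mathbf x^*-x_g\mathbf 1).$$

Both $\|\mathbf M^{-1}\|$ and the magnitude of the optimal value are polynomially bounded in $m$ and in the numerators and denominators of the data. An $\epsilon'$ that is inverse polynomial in these quantities and $1/\xi$ thus gives $\|\mathbf x-\mathbf x^*\|_\infty\le\xi/2$. We then set $V_i(t+1)=\min\{1,1-x_i+\xi/2\}$.

Repeating each call logarithmically often and keeping the best objective value makes all iterations succeed with high probability. Each iteration costs $\tilde O(m)$, so the total is $\tilde O(m/\gamma)$. ■
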